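\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\Lt}{\mathbb{L}^{1,2}_{2,\mathbb{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mto}{\rightsquigarrow}

\title{A short proof of the pointwise second-order necessary condition for stochastic singular optimal controls with a convex control region}
\author{Claude}
\date{Autonomous unpublished manuscript}

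\begin{document}
\maketitle

\begin{abstract}
H.~Zhang and X.~Zhang obtained a pointwise second-order necessary condition for stochastic optimal controls that are singular in the classical sense. In their theorem the control may enter the diffusion, the control region is bounded and convex, and the data have bounded Lipschitz second derivatives. The optimal control and an associated bounded matrix process are assumed to have Malliavin derivatives with a trace on the diagonal. We give a short, self-contained proof under the same hypotheses. It applies It\^o's formula once, to the exact increment of the state, and the Malliavin duality formula once, to the equation of that increment. It needs no variational equations, no fundamental matrix and no subsequences. The companion condition in martingale form, which requires no Malliavin regularity, follows from the same estimates.
\end{abstract}

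\section{Introduction}

Fix a horizon $T>0$ and a scalar Brownian motion $W(\cdot)$ on a complete probability space $(\Omega,\F,\mathbb{P})$, and write $\mathbb{F}=\{\F_t\}_{0\le t\le T}$ for its augmented filtration. We study the control system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dx(t)=b(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\qquad t\in[0,T],\\
x(0)=x_0\in\R^n,
\end{array}\right.
\end{equation}
together with the cost
\begin{equation}\label{cost}
J(u(\cdot))=\E\Big[\int_0^T f(t,x(t),u(t))\,dt+h(x(T))\Big].
\end{equation}
The data $b,\sigma$ (with values in $\R^n$) and $f,h$ (with values in $\R$) may also depend on $\omega$. The class $\Uad$ of admissible controls consists of the measurable adapted processes with values in a given set $U\subset\R^m$. A minimizer $\bar u(\cdot)$ of $J$ over $\Uad$ is an optimal control, and $\bar x(\cdot)$ denotes its state.

The basic necessary condition for this problem is the maximum principle of Peng \cite{Peng}. When it degenerates, the control is called singular, and conditions of higher order are needed; see \cite{GK} for the deterministic theory. Tang \cite{Tang} gave a pointwise second-order condition for diffusions that do not depend on the control. Bonnans and Silva \cite{BS} allowed a controlled diffusion and obtained an integral condition for convex $U$. Zhang and Zhang \cite{ZZ1} then proved a pointwise condition for a controlled diffusion, with $U$ bounded and convex and under assumptions of Malliavin regularity. This is Theorem \ref{main} below.

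The proof in \cite{ZZ1} has three stages. First, the state is expanded to second order by two variational equations, and three duality relations give an integral condition. Second, the first variation is represented through a fundamental matrix $\Phi$ and its inverse. The resulting terms, one of which contains a product of two It\^o integrals, are treated separately, and the Clark--Ocone formula gives a limit along a subsequence. Third, the expectation is removed by means of countable generating families of events. The method has been carried over to nonconvex control regions \cite{FZZ,ZZ2}, to evolution equations \cite{LZZ} and to model uncertainty \cite{Jing}. We know of no proof that does without variational equations.

Our aim is to prove the same theorem, under the same assumptions (C1)--(C3), by a much shorter argument. It rests on three observations.
\begin{enumerate}
\item It\^o's formula can be applied to the exact increment $\delta x=x-\bar x$. For a singular optimal control this gives an integral inequality whose error is of order $\|u-\bar u\|_\infty^3$. Hence the state need not be expanded.
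\item For a perturbation of duration $\theta$ and height $\theta^3$, this error is negligible. The duality formula, applied to the equation of $\delta x$, turns the inequality into an average over a triangle of area $\theta^2/2$. Each factor in the average converges in mean square.
\item The times at which these factors converge do not depend on the perturbation. So we can fix such a time first, and then perturb on the single event where the desired inequality fails.
\end{enumerate}

Several ingredients are borrowed. The statement, and the idea that the trace of the Malliavin derivative controls the It\^o integral, are due to Zhang and Zhang \cite{ZZ1}. The second adjoint process is Peng's \cite{Peng}. Exact increment formulas for the cost go back to Rozonoer \cite{Roz}, and stochastic versions appear, for example, in \cite{KSS,MM}. The duality formula was combined with short $\F_\tau$-measurable perturbations in \cite{MOZ}, for a first-order condition. Apart from \cite{ZZ1}, the closest work is \cite{LZZ}, where the variational equations are handled in mild form; we claim no priority for dispensing with $\Phi$. No result of these papers is used in our proofs.

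Section 2 contains notation and an averaging lemma. In Section 3 we prove the integral inequality and state the two pointwise conditions of \cite{ZZ1}. Section 4 contains their proofs. The proof of the main theorem consists of Lemma \ref{avg}, Proposition \ref{integral}, Lemma \ref{needle} and Subsection \ref{pfmain}. Subsections \ref{secmart} and \ref{pfmart} concern only the martingale form and may be skipped.

\section{Preliminaries}

\subsection{Notation}

We use the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$ for vectors and matrices, and $\chi_A$ is the indicator of $A$. Let $L^2$ be the space of measurable processes with $\E\int_0^T|\varphi(t)|^2dt<\infty$, and $L^2_{\mathbb{F}}$ its subspace of adapted processes. The essential supremum over $[0,T]\times\Omega$ is denoted by $\|\cdot\|_\infty$.

For a fixed $\tau\in[0,T)$ and $0<\theta<T-\tau$, define the mean over a triangle by
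\[
M_\theta[X]=\frac{2}{\theta^2}\int_\tau^{\tau+\theta}\!\!\int_\tau^t\E\,X(s,t)\,ds\,dt .
\]
The letters $s$ and $t$ always denote the inner and the outer variable. Let $X$ be a random field, which may depend on $\theta$, and let $\xi$ be a square-integrable random variable. We write
\[
X\mto\xi\qquad\text{if}\qquad \lim_{\theta\to0^+}M_\theta\big[|X-\xi|^2\big]=0 .
\]
If $X\mto\xi$ and $Y\mto\zeta$, then
\begin{gather}
M_\theta[\ip{X}{Y}]\to\E\ip{\xi}{\zeta},\label{R1}\\
XY\mto\xi\zeta\ \text{ and }\ YX\mto\zeta\xi,\quad\text{provided }|Y|,|\zeta|\le C,\label{R2}
\end{gather}
whenever the matrix products are defined. The first rule follows from the Cauchy--Schwarz inequality. For the second, use
\[
|XY-\xi\zeta|\le C|X-\xi|+K|Y-\zeta|+2C|\xi|\chi_{\{|\xi|>K\}},
\]
and let first $\theta\to0^+$ and then $K\to\infty$.

\subsection{Tools from Malliavin calculus}

Let $\D$ be the Malliavin derivative and $\mathbb{D}^{1,2}$ its domain in $L^2(\Omega,\F_T)$; both are understood componentwise. We use three standard facts \cite[Sections 1.2 and 1.3]{Nualart}.
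\begin{itemize}
\item The product of two bounded elements of $\mathbb{D}^{1,2}$ belongs to $\mathbb{D}^{1,2}$, and the Leibniz rule holds for it.
\item If $\xi\in\mathbb{D}^{1,2}$ is $\F_t$-measurable, then for a.e. $s$ the variable $\D_s\xi$ is $\F_t$-measurable, and it vanishes when $s>t$.
\item For $\xi\in\mathbb{D}^{1,2}$ and $\gamma\in L^2_{\mathbb{F}}$, the duality formula holds:
\begin{equation}\label{duality}
\E\Big\langle\xi,\int_0^T\gamma(s)\,dW(s)\Big\rangle=\E\int_0^T\ip{\D_s\xi}{\gamma(s)}\,ds .
\end{equation}
\end{itemize}

The class $\Lt$ consists of those $\varphi\in L^2_{\mathbb{F}}$ with the following two properties. First, $\varphi(t)\in\mathbb{D}^{1,2}$ for a.e. $t$, and $\D_s\varphi(t)$ has a measurable version that is square-integrable in $(s,t,\omega)$. Second, there is a process $\nabla\varphi\in L^2$ such that the functions
\[
\kappa_\lambda(s)=\sup_{s<t<(s+\lambda)\wedge T}\E\,|\D_s\varphi(t)-\nabla\varphi(s)|^2,\qquad\lambda>0,
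\]
are measurable and a.e. finite, and $\int_0^T\kappa_\lambda(s)\,ds\to0$ as $\lambda\to0^+$. The definition in \cite{ZZ1} also asks for a trace from the side $t<s$. For adapted processes that trace is zero, so the class and the operator $\nabla$ are the same.

\begin{lemma}\label{avg}
{\rm(i)} Let $\varphi\in L^2$. For a.e. $\tau$,
\begin{equation}\label{leb}
\lim_{\theta\to0^+}\frac1\theta\int_\tau^{\tau+\theta}\E\,|\varphi(t)-\varphi(\tau)|^2dt=0 .
\end{equation}
At each such $\tau$, we have $\varphi(s)\mto\varphi(\tau)$ and $\varphi(t)\mto\varphi(\tau)$.

{\rm(ii)} Let $\varphi\in\Lt$. For a.e. $\tau$, we have $\D_s\varphi(t)\mto\nabla\varphi(\tau)$, and $\nabla\varphi(\tau)$ is $\F_\tau$-measurable.
\end{lemma}

\begin{proof}
(i) Relation \eqref{leb} is Lebesgue's differentiation theorem for the $L^2(\Omega)$-valued function $\varphi$. (Apply the scalar theorem to $\E|\varphi(\cdot)-\xi|^2$, with $\xi$ in a countable set whose closure contains almost all values of $\varphi$.) Both $M_\theta[|\varphi(s)-\varphi(\tau)|^2]$ and $M_\theta[|\varphi(t)-\varphi(\tau)|^2]$ are at most twice the average in \eqref{leb}.

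(ii) The functions $\kappa_{1/k}$ are integrable for large $k$ and decrease to $0$ a.e. Hence, for a.e. $\tau$ and all large $k$,
\[
\limsup_{\theta\to0^+}M_\theta\big[|\D_s\varphi(t)-\nabla\varphi(s)|^2\big]
\le\lim_{\theta\to0^+}\frac2\theta\int_\tau^{\tau+\theta}\kappa_{1/k}(s)\,ds=2\kappa_{1/k}(\tau).
\]
Let $k\to\infty$ and apply (i) to $\nabla\varphi$. This gives $\D_s\varphi(t)\mto\nabla\varphi(\tau)$. In particular, $\nabla\varphi(\tau)$ is the limit in $L^2(\Omega)$ of the $\F_{\tau+\theta}$-measurable variables $2\theta^{-2}\int_\tau^{\tau+\theta}\int_\tau^t\D_s\varphi(t)\,ds\,dt$. It is therefore $\F_\tau$-measurable, because $\mathbb{F}$ is right-continuous.
\end{proof}

\section{Second-order necessary conditions}

The following standing assumptions are those of \cite{ZZ1}.
\begin{itemize}
\item[\bf(C1)] \emph{$U$ is a nonempty bounded convex subset of $\R^m$.}
\item[\bf(C2)] \emph{For each $(x,u)\in\R^n\times U$, the processes $b(\cdot,x,u)$, $\sigma(\cdot,x,u)$, $f(\cdot,x,u)$ are measurable and adapted, and $h(x)$ is $\F_T$-measurable. There is a constant $L$ such that, for a.e. $(t,\omega)$, the functions $b,\sigma,f,h$ are $C^2$ in $(x,u)$ and satisfy:}
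\begin{itemize}
\item[(i)] \emph{their second derivatives are bounded by $L$ and $L$-Lipschitz in $(x,u)$;}
\item[(ii)] \emph{$b(t,0,u)$, $\sigma(t,0,u)$ and the first derivatives of $b$ and $\sigma$ are bounded by $L$;}
\item[(iii)] \emph{$|f|+|h|\le L(1+|x|^2+|u|^2)$ and $|f_x|+|f_u|+|h_x|\le L(1+|x|+|u|)$.}
\end{itemize}
\end{itemize}
Under these assumptions, \eqref{sys} has a unique solution for each $u\in\Uad$, and $\sup_t|x(t)|$ has moments of all orders. Below, $C$ and the constants implicit in $O(\cdot)$ depend only on the data and on $\bar u$.

\subsection{An integral-type inequality}

Let $\bar u\in\Uad$ have state $\bar x$, and define the Hamiltonian
\[
H(t,x,u,p,q)=\ip{p}{b(t,x,u)}+\ip{q}{\sigma(t,x,u)}-f(t,x,u).
\]
Unless other arguments are shown, derivatives of $b,\sigma,f$ are evaluated at $(t,\bar x(t),\bar u(t))$, and those of $H$ at $(t,\bar x(t),\bar u(t),P_1(t),Q_1(t))$. The adjoint processes are defined by
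\begin{equation}\label{adj1}
dP_1=-H_x\,dt+Q_1\,dW,\qquad P_1(T)=-h_x(\bar x(T)),
\end{equation}
and
\begin{equation}\label{adj2}
\left\{
\begin{array}{l}
dP_2=-\big[b_x^\top P_2+P_2b_x+\sigma_x^\top P_2\sigma_x+\sigma_x^\top Q_2+Q_2\sigma_x+H_{xx}\big]dt+Q_2\,dW,\\
P_2(T)=-h_{xx}(\bar x(T)).
\end{array}\right.
\end{equation}
These are linear backward equations with bounded coefficients and square-integrable data. By \cite{PP}, they have unique solutions with components in $L^2_{\mathbb{F}}$. By uniqueness, $P_2$ and $Q_2$ are symmetric. Put
\begin{equation}\label{S}
\Sm=H_{xu}+b_u^\top P_2+\sigma_u^\top Q_2+\sigma_u^\top P_2\sigma_x .
\end{equation}
This is an $\R^{m\times n}$-valued process in $L^2_{\mathbb{F}}$.

\begin{definition}
The control $\bar u$ is \emph{singular in the classical sense} if, for a.e. $(t,\omega)$,
\begin{equation}\label{sing}
H_u=0\qquad\text{and}\qquad H_{uu}+\sigma_u^\top P_2\sigma_u=0 .
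\end{equation}
\end{definition}

For $u\in\Uad$ with state $x$, write $\delta u=u-\bar u$ and $\delta x=x-\bar x$. For $\varphi=b,\sigma,f$, write $\delta\varphi(t)=\varphi(t,x(t),u(t))-\varphi(t,\bar x(t),\bar u(t))$. Then
\begin{equation}\label{dx}
d\,\delta x=\delta b\,dt+\delta\sigma\,dW,\qquad\delta x(0)=0,
\end{equation}
and $|\delta b|+|\delta\sigma|\le C(|\delta x|+|\delta u|)$. The Burkholder--Davis--Gundy and Gronwall inequalities give the usual stability estimate
\begin{equation}\label{stab}
\E\sup_{s\le t}|\delta x(s)|^p\le C_p\,\E\Big(\int_0^t|\delta u(s)|^2ds\Big)^{p/2},\qquad t\in[0,T],\quad p\ge2 .
\end{equation}

\begin{proposition}\label{integral}
Assume {\rm(C1)--(C2)}, and let $\bar u$ be optimal and singular in the classical sense. Then every $u\in\Uad$ satisfies
\begin{equation}\label{intineq}
\E\int_0^T\ip{\Sm(t)\delta x(t)}{\delta u(t)}\,dt\le C\|\delta u\|_\infty^3 .
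\end{equation}
\end{proposition}

\begin{proof}
Set $r=|\delta x|+|\delta u|$ and $\Lambda=1+|P_1|+|Q_1|+|P_2|+|Q_2|\in L^2_{\mathbb{F}}$. Consider
\[
V=\ip{P_1}{\delta x}+\tfrac12\ip{P_2\delta x}{\delta x}.
\]
By \eqref{adj1}, \eqref{adj2}, \eqref{dx} and It\^o's formula, $dV=(\delta f+\Theta)\,dt+Z\,dW$, where $|Z|\le C\Lambda(r+r^2)$ and
\begin{align*}
\Theta={}&\Big[\ip{P_1}{\delta b}+\ip{Q_1}{\delta\sigma}-\delta f-\ip{H_x}{\delta x}-\tfrac12\ip{H_{xx}\delta x}{\delta x}\Big]\\
&+\ip{P_2\delta x}{\delta b-b_x\delta x}+\ip{Q_2\delta x}{\delta\sigma-\sigma_x\delta x}
+\tfrac12\ip{P_2(\delta\sigma+\sigma_x\delta x)}{\delta\sigma-\sigma_x\delta x}.
\end{align*}
The first three terms in the bracket form the increment of $H$ in $(x,u)$. By Taylor's formula and (C2), the bracket equals
\[
\ip{H_u}{\delta u}+\ip{H_{xu}\delta x}{\delta u}+\tfrac12\ip{H_{uu}\delta u}{\delta u}+O(\Lambda r^3).
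\]
Also, $\delta\varphi-\varphi_x\delta x=\varphi_u\delta u+O(r\wedge r^2)$ for $\varphi=b,\sigma$. Hence, by \eqref{S} and then \eqref{sing},
\begin{align*}
\Theta&=\ip{H_u}{\delta u}+\tfrac12\ip{(H_{uu}+\sigma_u^\top P_2\sigma_u)\delta u}{\delta u}+\ip{\Sm\delta x}{\delta u}+O(\Lambda r^3)\\
&=\ip{\Sm\delta x}{\delta u}+O(\Lambda r^3).
\end{align*}
By \eqref{stab} and the Cauchy--Schwarz inequality, $\E\int_0^T\Lambda r^3dt\le C\|\delta u\|_\infty^3$ and $\E(\int_0^TZ^2dt)^{1/2}<\infty$. The latter bound shows that $\int_0^TZ\,dW$ has mean zero. Finally, $V(0)=0$, and Taylor's formula gives $h(x(T))-h(\bar x(T))=-V(T)+O(|\delta x(T)|^3)$. Therefore
\begin{align*}
0\le J(u)-J(\bar u)&=\E\int_0^T\delta f\,dt-\E\,V(T)+O(\|\delta u\|_\infty^3)\\
&=-\E\int_0^T\ip{\Sm\delta x}{\delta u}\,dt+O(\|\delta u\|_\infty^3).\qedhere
\end{align*}
\end{proof}

\subsection{The condition in martingale form}\label{secmart}

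For $v\in U$, we use the abbreviations
\begin{equation}\label{wG}
w(t)=v-\bar u(t),\qquad G(t)=\Sm(t)^\top w(t).
\end{equation}
The process $w$ is bounded, and $G\in L^2_{\mathbb{F}}$. The martingale representation is a bounded linear map from $L^2(\Omega,\F_T)$ to $L^2_{\mathbb{F}}$. Composing it with $t\mapsto G(t)$ gives a square-integrable kernel $\phi_v$, adapted in $s$, such that
\begin{equation}\label{rep}
G(t)=\E\,G(t)+\int_0^t\phi_v(s,t)\,dW(s)\qquad\text{for a.e. }t .
\end{equation}
Let $\Phi$ be the invertible matrix process defined by $d\Phi=b_x\Phi\,dt+\sigma_x\Phi\,dW$ and $\Phi(0)=I$.

\begin{theorem}[{\cite[Subsection 3.2]{ZZ1}}]\label{mart}
Assume {\rm(C1)--(C2)}, and let $\bar u$ be optimal and singular in the classical sense. Then, for each $v\in U$ and a.e. $\tau\in[0,T]$,
\begin{multline*}
\E\ip{\Sm(\tau)b_u(\tau)w(\tau)}{w(\tau)}\\
+\limsup_{\theta\to0^+}\frac{2}{\theta^2}\,\E\int_\tau^{\tau+\theta}\!\!\int_\tau^t
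\ip{\phi_v(s,t)}{\Phi(\tau)\Phi(s)^{-1}\sigma_u(s)w(s)}\,ds\,dt\le0 .
\end{multline*}
\end{theorem}

This theorem is proved in Subsection \ref{pfmart}.

\subsection{The condition in Malliavin form}

The condition that is pointwise in both $\tau$ and $\omega$ uses one more assumption of \cite{ZZ1}.
\begin{itemize}
\item[\bf(C3)] \emph{Both $\bar u$ and $\Sm$ belong to $\Lt$, and $\|\Sm\|_\infty<\infty$.}
\end{itemize}

\begin{theorem}[{\cite[Subsection 3.3]{ZZ1}}]\label{main}
Assume {\rm(C1)--(C3)}, and let $\bar u$ be optimal and singular in the classical sense. Then, for a.e. $\tau\in[0,T]$, almost surely, every $v\in U$ satisfies
\begin{equation}\label{pointwise}
\begin{aligned}
\Gamma(\tau,v):={}&\ip{\Sm(\tau)b_u(\tau)(v-\bar u(\tau))}{v-\bar u(\tau)}\\
&+\ip{\nabla\Sm(\tau)\sigma_u(\tau)(v-\bar u(\tau))}{v-\bar u(\tau)}\\
&-\ip{\Sm(\tau)\sigma_u(\tau)(v-\bar u(\tau))}{\nabla\bar u(\tau)}\le0 .
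\end{aligned}
\end{equation}
\end{theorem}

This is the main theorem. Its proof is in Subsection \ref{pfmain}. The next example shows how the term $\nabla\Sm$ arises from the duality formula.

\begin{example}
Take $n=m=1$, $U=[-1,1]$, $x_0=0$, $b=0$, $\sigma=u$, $h=0$ and $f=-xu\sin W(t)$. For $\bar u\equiv0$ all adjoint processes vanish, so $\bar u$ is singular. Here $\Sm(t)=\sin W(t)$ and $\nabla\Sm(t)=\cos W(t)$, and (C1)--(C3) hold. Since $\Gamma(\tau,1)=\cos W(\tau)$ is positive with positive probability, $\bar u$ is not optimal. Indeed, for $u\equiv1$, formula \eqref{duality} gives
\[
J(u)=-\int_0^T\E[W(t)\sin W(t)]\,dt=-\int_0^Tt\,\E\cos W(t)\,dt=-\int_0^Tte^{-t/2}dt<0=J(\bar u).
\]
\end{example}

\section{Proofs of the main results}

Both theorems follow by inserting one perturbation into \eqref{intineq}. We keep the notation \eqref{wG}.

\begin{lemma}\label{needle}
Assume {\rm(C1)--(C2)}, and let $\bar u$ be optimal and singular in the classical sense. Let $v\in U$, $\tau\in[0,T)$, $A\in\F_\tau$ and $0<\theta<1\wedge(T-\tau)$. Then there are adapted processes $\beta_\theta,\gamma_\theta$ on $[\tau,\tau+\theta]$ such that, for a.e. $s$ in this interval,
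\begin{equation}\label{close}
\E\,|\beta_\theta(s)-\chi_Ab_u(s)w(s)|^2+\E\,|\gamma_\theta(s)-\chi_A\sigma_u(s)w(s)|^2\le C\theta,
\end{equation}
and
\begin{equation}\label{key}
\frac{2}{\theta^2}\int_\tau^{\tau+\theta}\E\Big\langle G(t),\int_\tau^t\beta_\theta(s)\,ds+\int_\tau^t\gamma_\theta(s)\,dW(s)\Big\rangle\,dt\le C\theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\varepsilon=\theta^3$ and $u=\bar u+\varepsilon\chi_A\chi_{[\tau,\tau+\theta]}w$. This control is admissible, because $U$ is convex and $A\in\F_\tau$. Define
\[
\beta_\theta=\varepsilon^{-1}\chi_A\,\delta b,\qquad\gamma_\theta=\varepsilon^{-1}\chi_A\,\delta\sigma .
\]
By \eqref{stab}, $\delta x(\tau)=0$ and $\E|\delta x(s)|^2\le C\varepsilon^2\theta$ for $s\le\tau+\theta$. Changing first $x$ and then $u$, we get from (C2) that
\[
|\delta b-b_u\delta u|+|\delta\sigma-\sigma_u\delta u|\le C(|\delta x|+|\delta u|^2).
\]
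So the left side of \eqref{close} is at most $C(\theta+\varepsilon^2)\le C\theta$.

By \eqref{dx}, the sum of the two inner integrals in \eqref{key} is $\varepsilon^{-1}\chi_A\delta x(t)$. The left side of \eqref{key} therefore equals
\[
\frac{2}{\varepsilon^2\theta^2}\,\E\int_0^T\ip{\Sm(t)\delta x(t)}{\delta u(t)}\,dt .
\]
By Proposition \ref{integral}, this is at most $C\varepsilon/\theta^2=C\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{mart}}\label{pfmart}

Fix $v\in U$ and a time $\tau$ at which \eqref{leb} holds for $G$ and for $b_uw$. Apply Lemma \ref{needle} with $A=\Omega$. For $s\ge\tau$, the process $\Psi(s)=\Phi(\tau)\Phi(s)^{-1}$ solves
\[
d\Psi=\Psi(\sigma_x^2-b_x)\,ds-\Psi\sigma_x\,dW,\qquad\Psi(\tau)=I .
\]
The coefficients are bounded, so $\E|\Psi(s)-I|^2\le C(s-\tau)$. Put
\[
g=\Psi\sigma_uw,\qquad N(t)=\int_\tau^t(\gamma_\theta-g)\,dW .
\]
By \eqref{close}, $\E|N(t)|^2\le C\theta^2$ on $[\tau,\tau+\theta]$. Since $\E[N(t)\,|\,\F_\tau]=0$,
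\[
|\E\ip{G(t)}{N(t)}|=|\E\ip{G(t)-G(\tau)}{N(t)}|\le C\theta\big(\E|G(t)-G(\tau)|^2\big)^{1/2}.
\]
By \eqref{leb}, replacing $\gamma_\theta$ with $g$ thus changes the left side of \eqref{key} by $o(1)$. After this replacement, \eqref{rep} and It\^o's isometry give
\[
M_\theta[\ip{G(t)}{\beta_\theta(s)}]+M_\theta[\ip{\phi_v(s,t)}{g(s)}]\le o(1).
\]
By \eqref{close}, Lemma \ref{avg}(i) and \eqref{R1}, the first term tends to $\E\ip{G(\tau)}{b_u(\tau)w(\tau)}$. Taking the upper limit proves the theorem. \qed

\subsection{Proof of Theorem \ref{main}}\label{pfmain}

Fix a time $\tau\in[0,T)$ at which Lemma \ref{avg}(i) holds for $\bar u,\Sm,b_u,\sigma_u$, Lemma \ref{avg}(ii) holds for $\bar u,\Sm$, and the values of these four processes are bounded and $\F_\tau$-measurable. Almost every $\tau$ has these properties, and none of them involves $v$.

Let $v\in U$. The variable $\Gamma(\tau,v)$ is integrable and $\F_\tau$-measurable. We may therefore apply Lemma \ref{needle} with
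\[
A=\{\Gamma(\tau,v)>0\}.
\]
By (C1), (C3) and the Leibniz rule, $G(t)\in\mathbb{D}^{1,2}$ for a.e. $t$, and
\[
\D_sG(t)=(\D_s\Sm(t))^\top w(t)-\Sm(t)^\top\D_s\bar u(t).
\]
The duality formula \eqref{duality} turns \eqref{key} into
\begin{equation}\label{final}
M_\theta[\ip{G(t)}{\beta_\theta(s)}]+M_\theta[\ip{\D_sG(t)}{\gamma_\theta(s)}]\le C\theta .
\end{equation}
The processes $w,\Sm,b_u,\sigma_u$ are bounded. Hence the choice of $\tau$, together with \eqref{R2} and \eqref{close}, gives
\begin{align*}
G(t)&\mto\Sm(\tau)^\top w(\tau), &\beta_\theta(s)&\mto\chi_Ab_u(\tau)w(\tau),\\
\D_sG(t)&\mto\nabla\Sm(\tau)^\top w(\tau)-\Sm(\tau)^\top\nabla\bar u(\tau), &\gamma_\theta(s)&\mto\chi_A\sigma_u(\tau)w(\tau).
\end{align*}
Let $\theta\to0^+$ in \eqref{final}. By \eqref{R1}, we obtain $\E[\chi_A\Gamma(\tau,v)]\le0$, and so $\mathbb{P}(A)=0$.

Thus, almost surely, $\Gamma(\tau,v)\le0$ for all $v$ in a countable dense subset of $U$. Since $\Gamma(\tau,\cdot)$ is a polynomial, the inequality extends to all $v\in U$. \qed

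\begin{remark}
The coefficient $\sigma_x$ plays no part in the limit above. Its contribution to $\gamma_\theta$ is $O(\sqrt\theta)$ in $L^2(\Omega)$ and is absorbed in \eqref{close}. When the first variation is written through $\Phi$, as in \cite{ZZ1}, two terms containing $\Sm\sigma_x\sigma_u$ appear, and they cancel only after each has been computed.
\end{remark}

\end{document}
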